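\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{{\it Proof:}}{\hfill$\Box$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pe}{P_{\rm e}}
\newcommand{\Er}{E_{\rm r}}
\newcommand{\Eex}{E_{\rm ex}}
\newcommand{\Rx}{R_{\rm x}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bX}{{\bf X}}
\newcommand{\TP}{{\cal T}_P}

\begin{document}
\title{Natural Selection of Channel Codes\\ Is Type Selection at Small Excess Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Draw $e^{n(R+\Delta)}$ words i.i.d.\ from a distribution $Q$, and keep the
$e^{nR}$ words that form the most reliable code for a given discrete memoryless
channel. We find the exact error exponent of this code for all $\Delta$ below a
positive threshold, at every rate $R>0$, including rates where the reliability
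function is unknown. It is the larger of the random-coding and expurgated
exponents, maximized over the types $P$ with $D(P\|Q)\le\Delta$, and the selected
words asymptotically have a maximizing type. The same value bounds the exponent
of every code ensemble, with arbitrarily dependent codewords, whose divergence
from the i.i.d.\ ensemble is at most $\Delta$ per code letter. We assume that the
channel has distinct rows and no zero-error capacity, and we exclude a null set of
distributions $Q$. This set is empty for binary inputs, and it contains no
nondegenerate optimal input. Some restriction on $\Delta$ is necessary.
\end{abstract}

\section{Introduction}\label{Introduction}
A random code can be improved by generating more words than needed and keeping the
good ones. Gallager's expurgation \cite{Gallager65} keeps one half of them. A much
stronger selection keeps only a fraction $e^{-n\Delta}$. It can then change the
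type of the codewords, and it can also arrange their positions relative to one
another. The question is how much reliability these two freedoms can buy.

The first freedom underlies {\em natural type selection}, found by Zamir and Rose
in lossy source coding \cite{ZamirRose}. Tridenski and Zamir \cite{TZ15} carried it
over to channels. They ranked the words of a random list by a conditional Gallager
bound, and showed that the type of the winner is the next iterate of the Arimoto
algorithm \cite{Arimoto76}; see \cite{TZ20} for a later adaptation scheme. That
analysis concerns one codeword, an upper bound on its error probability, and a
preassigned parameter $\rho$. It does not tell whether a selection that looked
beyond types would do better.

Above the critical rate, the sphere-packing bound shows that it would not. At lower
positive rates the reliability function is unknown in general \cite{SGB}, apart from
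special cases such as an interval of rates for the binary symmetric channel
\cite{BargMcGregor}. Exact exponents are known there for particular ensembles: the
average random code \cite{Gallager73}, the typical random code
\cite{BargForney,Merhav18}, and random Gilbert--Varshamov codes \cite{RGV}. The work
closest to ours is that of Tamir, Merhav, Weinberger and Guill\'en i F\`abregas
\cite{Tamir}, who showed that unusually good random codes are doubly exponentially
rare. Their bounds estimate the logarithm of the probability only up to factors
$e^{o(n)}$, and do not exclude an exceptional code among the subsets of a long list.

In this paper we determine the exponent of the best subset, for all $\Delta$ up to
a positive threshold. We do so for every channel with distinct rows and no
zero-error capacity, every rate, and every $Q$ outside an explicit null set. In this
range the second freedom does not contribute to the exponent at all. In particular,
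if $Q$ is already a nondegenerate optimum, then the exponent stays exactly at its
classical value while $\Delta$ grows from $0$ to a positive constant. The converse
covers every ensemble in a fixed divergence ball around the i.i.d.\ one, however it
is produced.

The problem and the theorem are formulated in Section~\ref{Background}, and the
proof occupies Section~\ref{Proof}. Section~\ref{Discussion} describes the
consequences and the limits of the result.

\section{Background and Statement of Result}\label{Background}
Let $W(y|x)$ be a discrete memoryless channel with inputs $\{1,\dots,k\}$, $k\ge2$.
We assume throughout that its rows are distinct and that its zero-error capacity is
zero, so that
\[
Z(x,x')\triangleq\sum_y\sqrt{W(y|x)W(y|x')}>0\quad\text{for all }x,x'.
\]
Put $d=-\log Z$ and $T(y|x,x')=\sqrt{W(y|x)W(y|x')}/Z(x,x')$. Logarithms are natural.
We fix a rate $R>0$ and a distribution $Q$ with positive entries (unused letters
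can be deleted). For a code of $M$ words of length $n$, $\Pe$ is the average error
probability of maximum likelihood decoding.

\subsection{\bf Error Exponents for a Given Type}
For a joint distribution $V(x,x')$ with both marginals $P$, let $d(V)$ be the mean
of $d$ and $I(V)$ the mutual information. The random-coding and expurgated exponents
of the type $P$ are \cite[ch.~10]{CK}
\begin{align}
\Er(R,P)&=\min_U\big\{D(U\|W|P)+|I(P,U)-R|^+\big\},\label{eqEr}\\
\Eex(R,P)&=\min_{V:\,I(V)\le R}\big\{d(V)+I(V)-R\big\}.\label{eqEex}
\end{align}
Both are continuous. We write $E(R,P)$ for the larger of the two.

For $P$ with positive entries and $\rho\ge1$, the unique minimizer of
$d(V)+\rho I(V)$ is symmetric and has the form
\begin{equation}\label{eqV}
V_\rho(x,x')=P(x)P(x')\,e^{b(x)+b(x')}Z(x,x')^{1/\rho}.
\end{equation}
Let $\Rx(P)=I(V_1)$. The minimum in (\ref{eqEex}) is attained at $V_1$ if
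$R\ge\Rx(P)$, and otherwise at the $V_\rho$ with $I(V_\rho)=R$. We call the
corresponding $(\rho,b)$ the {\em parameters} of $P$.

\subsection{\bf From the Favorite Codeword to the Favorite Code}
By \cite[Lemma~2]{TZ15}, an Arimoto iteration maximizes the conditional Gallager
exponent over a divergence ball around $Q$. The ball appears because the type $P$
has frequency about $e^{-nD(P\|Q)}$ in a random list. For the same reason, a list of
\[
N=\lceil e^{n(R+\Delta)}\rceil
\]
words contains $M=\lceil e^{nR}\rceil$ words of every type with $D(P\|Q)<\Delta$.
Selecting a type, and then expurgating in the usual way, gives the exponent
\begin{equation}\label{eqEstar}
E^*(\Delta)\triangleq\max_{P:\,D(P\|Q)\le\Delta}E(R,P).
\end{equation}
We compare this with the {\em favorite code} ${\cal C}^*_n$, which has the smallest
$\Pe$ among all $\binom NM$ subsets of the list, with ties broken arbitrarily.

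\subsection{\bf Three Cases}
Let $(\rho,b)$ be the parameters of $Q$, and let $V_*$ be the minimizer in
(\ref{eqEex}) for $P=Q$. We distinguish the following cases.
\begin{itemize}
\item[A.] $R>\Rx(Q)$.
\item[B.] $R\le\Rx(Q)$, and the matrix $[Z(x,x')^{1/\rho}]$ is positive definite.
\item[C.] $R\le\Rx(Q)$, and $\sum_{x'}Q(x')Z(x,x')^{1/\rho}$ depends on $x$.
\end{itemize}
If none of them holds, we call $Q$ {\em exceptional}. The matrix condition in B is
the strict form of Jelinek's condition \cite{Jelinek}. It holds for all $\rho$ on
every binary-input channel, and on the $k$-ary symmetric and erasure channels, so
these channels have no exceptional $Q$. We say that $Q$ is a
{\em nondegenerate optimum} if $E(R,P)\le E(R,Q)-c|P-Q|^2$ near $Q$, for some $c>0$.

In case A the threshold on $\Delta$ will be explicit. Define
\begin{equation}\label{eqDeltaA}
\Delta_{\rm A}\triangleq\min\big\{D(P\|Q)+I(X;X'|Y)\big\}.
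\end{equation}
The minimum is over all $P$, all $U$ that minimize $D(U\|W|P)+I(P,U)$, and all
triples $(X,X',Y)$ in which $(X,Y)$ and $(X',Y)$ both have the law $P\times U$ and
$I(X;X')-I(X;X'|Y)\ge R$. An empty minimum is $+\infty$. The Appendix proves the
following facts.

\medskip
\begin{lemma}[Single-letter facts]\label{lemSingle}
\begin{itemize}
\item[(i)] In case A, $\Delta_{\rm A}>0$.
\item[(ii)] If $R\le\Rx(Q)$, then $I(X;Y)>R$ for $(X,X',Y)\sim V_*\times T$.
\item[(iii)] In case C there are $c>0$ and a vector $v$ with zero sum, such that
$\Eex(R,P+hv)\ge\Eex(R,P)+ch$ for all $P$ near $Q$ and all small $h\ge0$.
\item[(iv)] The exceptional distributions form a set of Lebesgue measure zero, which
contains no nondegenerate optimum.
\end{itemize}
\end{lemma}

\subsection{\bf Statement of Main Result}
An {\em ensemble} is an arbitrary joint law $\pi_n$ of the codewords
$\bX_1,\dots,\bX_M$. The i.i.d.\ ensemble is $Q^{nM}$.

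\medskip
\begin{thm}[Favorite code]\label{thmMain}
Suppose that $Q$ is not exceptional. There is $\Delta_0=\Delta_0(W,Q,R)>0$ such that
the following hold for every $0<\Delta<\Delta_0$.
\begin{itemize}
\item[(a)] Every sequence of ensembles with $D(\pi_n\|Q^{nM})\le(\Delta+o(1))\,nM$
satisfies
\[
\limsup_{n\to\infty}\,-\tfrac1n\log\E_{\pi_n}\Pe\;\le\;E^*(\Delta).
\]
\item[(b)] $-\frac1n\log\Pe({\cal C}^*_n)\to E^*(\Delta)$ in probability.
\item[(c)] The distance from the type of a uniformly chosen word of ${\cal C}^*_n$ to
the set of maximizers in (\ref{eqEstar}) tends to zero in probability.
\end{itemize}
In case A one can take $\Delta_0=\Delta_{\rm A}$.
\end{thm}

\medskip
\begin{cor}[No gain at an optimum]\label{corOpt}
If $Q$ is a nondegenerate optimum, there is $\Delta>0$ such that no sequence of
ensembles with $D(\pi_n\|Q^{nM})\le\Delta nM$ has an exponent above
$\max\{\Er(R,Q),\Eex(R,Q)\}$.
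\end{cor}

\medskip
Indeed, such a $Q$ is not exceptional by Lemma~\ref{lemSingle}(iv), and
$E^*(\Delta)=E(R,Q)$ for small $\Delta$.

\section{Proof of Main Result}\label{Proof}
Most of the work is in part (a). We prove it for any $M=e^{nR+o(n)}$ and along any
subsequence of $n$. We reveal the codewords one at a time, so that each competes with
its predecessors, as in the nested codebooks of \cite{TZ15}. The next two codewords
turn out to be almost independent given the past. It then remains to show that two
independent samples from one well-spread distribution cannot avoid being confused.

Fix a small $\eta>0$. The positive constants $c,K,K_1,\dots$ depend only on $(W,Q,R)$,
and $c,K$ may change between occurrences. The terms $o(n)$ may depend also on $\eta$,
$\Delta$ and the ensembles.

Permuting the codewords at random preserves $\Pe$ and, by convexity, does not increase
the divergence. So we assume that $\pi_n$ is exchangeable. Let $\nu_m$ be the
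conditional law of $\bX_{m+1}$ given $\bX^m=(\bX_1,\dots,\bX_m)$, and put
\[
\delta_m=\E\,D(\nu_m\|Q^n),\qquad I_m=I(\bX_{m+1};\bX_{m+2}\,|\,\bX^m),\qquad
m_0=\Big\lfloor\frac{\eta M}{2(\Delta+\eta)}\Big\rfloor .
\]
Exchangeability gives $I_m=\delta_{m+1}-\delta_m$. The $\delta_m$ are therefore
nonnegative and nondecreasing, and their sum is $D(\pi_n\|Q^{nM})$. Hence, for large $n$,
\begin{equation}\label{eqWring}
\delta_{m_0}\le(\Delta+\eta)n,\qquad\sum_{m<m_0}I_m\le(\Delta+\eta)n .
\end{equation}
This use of the chain rule is familiar from wringing \cite{Ahlswede} and from finite
de Finetti theorems \cite{BGK}. It plays the role that graph containers play in
counting codes \cite{BTW}.

\medskip
\begin{lemma}[Choice of a type]\label{lemType}
For large $n$ there is a type $P=P_n$ with
\[
\gamma\triangleq\Delta+4\eta-D(P\|Q)\ge\eta,
\]
and there are functions $f_m$, determined by $\bX^m$ and vanishing outside the type
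class $\TP$, such that $0\le f_m\le e^{n\gamma}$ and $f_mP^n\le\nu_m$. Their masses
$\bar f_m=\sum_\bx f_m(\bx)P^n(\bx)$ satisfy
\[
a\triangleq\frac1{m_0}\sum_{m<m_0}\E\bar f_m\ge e^{-o(n)}.
\]
\end{lemma}

\medskip
\begin{pf}
Call $\bx$ light if $\nu_m(\bx)\le e^{n(\Delta+2\eta)}Q^n(\bx)$. The negative part of
a log-likelihood ratio has mean at most $1$. So (\ref{eqWring}) and Markov's inequality
show that, for $m<m_0$, the word $\bX_{m+1}$ is light with probability bounded away
from zero. On average over $m$, some type $P$ carries at least a fraction $(n+1)^{-k}$
of this probability. Let $f_m=\nu_m/P^n$ on the light words of $\TP$, and $f_m=0$
elsewhere. Since $Q^n=e^{-nD(P\|Q)}P^n$ on $\TP$, we have $f_m\le e^{n(\gamma-2\eta)}$.
Thus also $a\le e^{n(\gamma-2\eta)}$, which forces $\gamma\ge\eta$.
\end{pf}

The next lemma turns confusion between independent samples into actual errors. It
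counts only outputs that no earlier codeword has claimed, so overlapping error events
are not counted twice.

\medskip
\begin{lemma}[Errors from independent pairs]\label{lemError}
Let $S(\bx)$ be sets of outputs with $W^n(\by|\bx)\ge\lambda$ on $S(\bx)$, and let
$B_m=\bigcup_{j\le m}S(\bX_j)$. Then $F_m\triangleq\E|S(\bX_{m+1})\cap B_m|$ is
nondecreasing, and $\E\Pe\ge\lambda F_{m_0}/2$. Suppose further that $\omega>0$, and that
$w_m(\bx,\bx')\in[0,1]$ are determined by $\bX^m$ and satisfy
$|S(\bx)\cap S(\bx')\setminus B_m|\ge\omega\,w_m(\bx,\bx')$. Then
\begin{equation}\label{eqError}
\E\Pe\ge\frac{\lambda\omega}{2}\Big[\frac{\Omega}{2}-(\Delta+\eta)n\Big],\qquad
\Omega\triangleq\sum_{m<m_0}\E\sum_{\bx,\bx'}\nu_m(\bx)\nu_m(\bx')w_m(\bx,\bx').
\end{equation}
\end{lemma}

\medskip
\begin{pf}
For every code,
\begin{equation}\label{eqML}
M\Pe=\sum_\by\Big[\sum_jW^n(\by|\bX_j)-\max_jW^n(\by|\bX_j)\Big].
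\end{equation}
An output that lies in $i\ge1$ of the sets $S(\bX_j)$ contributes at least
$(i-1)\lambda$. Hence $M\,\E\Pe\ge\lambda\sum_{m<M}F_m$. By exchangeability,
\[
F_{m+1}-F_m=\E|S(\bX_{m+1})\cap S(\bX_{m+2})\setminus B_m|\ge0,
\]
and the first claim follows since $m_0\le M/2$. The same increment is at least
$\omega\,\E w_m$, where $w_m$ is evaluated at $(\bX_{m+1},\bX_{m+2})$. Let $\tilde\E$
refer to the law in which these two words are drawn independently from $\nu_m$. The
variational formula for the divergence gives
\[
I_m\ge-\E w_m-\log\tilde\E e^{-w_m}\ge-\E w_m+\tfrac12\tilde\E w_m,
\]
because $e^{-w}\le1-w/2$ on $[0,1]$. Sum over $m<m_0$ and use (\ref{eqWring}).
\end{pf}

In case A, the Cauchy--Schwarz inequality supplies enough pairs.

\medskip
\begin{lemma}[Case A]\label{lemA}
If $\Delta<\Delta_{\rm A}$ and $\eta$ is small enough, then
$-\frac1n\log\E\Pe\le\Er(R,P)+2\eta+o(1)$.
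\end{lemma}

\medskip
\begin{pf}
Let $U$ attain $\Er(R-2\eta,P)$. Round $P\times U$ to a joint type with the same input
marginal and no larger support. For $\bx\in\TP$ let $S(\bx)$ be the set of outputs having
this joint type with $\bx$, and let $S(\bx)=\emptyset$ otherwise. The nonempty sets have
a common size $s$ and a common likelihood $\lambda$, and lie in one output type class,
of size $\tau$. Here
\[
\lambda s=e^{-nD(U\|W|P)+o(n)},\qquad s/\tau=e^{-nI(P,U)+o(n)}.
\]
If $F_{m_0}\ge as/2$, Lemma~\ref{lemError} bounds the exponent by $D(U\|W|P)+o(1)$,
which suffices. So assume $F_{m_0}<as/2$.

Put $h_m(\by)=\sum_\bx f_m(\bx)P^n(\bx)\,1\{\by\in S(\bx)\}$. On average over $m<m_0$
and $\bX^m$, the sum $\sum_{\by\notin B_m}h_m(\by)$ is at least $as-F_{m_0}\ge as/2$.
By Cauchy--Schwarz,
\begin{equation}\label{eqCS}
\frac1{m_0}\sum_{m<m_0}\E\sum_{\by\notin B_m}h_m(\by)^2\ge\frac{a^2s^2}{4\tau}.
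\end{equation}
The left side is a sum over triples $(\bx,\bx',\by)$. Given $(\bx,\bx')$, the number of
$\by$ that complete a specified triple type is at most
\begin{equation}\label{eqTriple}
e^{nH(Y|X,X')}=\frac{s^2}{\tau}\,e^{n[I(X;X')-I(X;X'|Y)]+o(n)}.
\end{equation}
Given $\bx$, the words $\bx'$ of the required joint type have $f_mP^n$-mass at most
$e^{n[\gamma-I(X;X')]}$. So one triple type contributes to (\ref{eqCS}) at most
$(s^2/\tau)\,e^{n[\gamma-I(X;X'|Y)]+o(n)}$.

Discard the triple types with $I(X;X')-I(X;X'|Y)\ge R-\eta$. This difference equals
$I(X;Y)-I(X;Y|X')$, so nothing is discarded if $I(P,U)\le R-2\eta$. Otherwise $U$ is a
local, hence global, minimizer of the convex function $D(U\|W|P)+I(P,U)$. By
$\Delta<\Delta_{\rm A}$ and compactness, for small $\eta$ and large $n$ each discarded type
then has $D(P\|Q)+I(X;X'|Y)\ge\Delta+5\eta$, that is, $I(X;X'|Y)\ge\gamma+\eta$. The
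discarded part of (\ref{eqCS}) is therefore negligible.

Let $\omega=(s^2/\tau)e^{n(R-\eta/2)}$, and let $\omega w_m(\bx,\bx')$ count the remaining
$\by\in S(\bx)\cap S(\bx')\setminus B_m$. Then $w_m\le1$ by (\ref{eqTriple}), and
$\Omega\ge e^{n\eta/2-o(n)}$ by (\ref{eqCS}). Now (\ref{eqError}) bounds the exponent by
$D(U\|W|P)+I(P,U)-R+o(1)$. In both alternatives it is at most
$\Er(R-2\eta,P)+o(1)\le\Er(R,P)+2\eta+o(1)$.
\end{pf}

At lower rates we need pairs of a prescribed joint type. Concentration of measure
locates the joint type of two samples from $f_mP^n$ only to within $O(\sqrt\gamma)$.
This is the order of the whole gain in (\ref{eqEstar}), so more precision is required.

The next lemma provides it. It belongs to the family of forbidden-intersection theorems
of Frankl and R\"odl \cite{FranklRodl} and Keevash and Long \cite{KeevashLong}. The point
here is the dependence on $\gamma$: none in part (a), and linear in part (b). For Hamming
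distance, the analogue of part (a) follows from the positivity of Krawtchouk polynomials
before their first zero, familiar from \cite{MRRW}.

\medskip
\begin{lemma}[Unavoidable joint types]\label{lemPairs}
Let $V_*$ be a symmetric joint distribution with positive entries. There are
$\gamma_0,K_0>0$ and a neighborhood of $V_*$ with the following property. Let
$0<\eta\le\gamma\le\gamma_0$, and let $V$ be a symmetric joint $n$-type in the neighborhood,
with marginal $P$. Let $0\le f\le e^{n\gamma}$ vanish outside $\TP$ and have $P^n$-mean
$\bar f\in[e^{-n\eta/4},1]$. Define
\[
\mu(\xi)=\sum_{(\bx,\bx')\text{ of joint type }V+\xi}V^n(\bx,\bx')f(\bx)f(\bx').
\]
Then, for all $n\ge n(\eta)$:
\begin{itemize}
\item[(a)] if the matrix $V_*$ is positive definite, $\mu(0)\ge e^{-n\eta}$;
\item[(b)] in any case, $\mu\{|\xi|\le K_0\gamma\}\ge e^{-nK_0\gamma}$.
\end{itemize}
\end{lemma}

\medskip
\begin{pf}
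{\em The transform of $\mu$.} Since $\xi$ has zero marginals, we identify it with its
entries for $x,x'<k$, a vector of dimension $\ell=(k-1)^2$. Let $z$ range over complex
$k\times k$ matrices whose last row and column are zero, and let
$\hat\mu(z)=\sum_\xi\mu(\xi)e^{nz\cdot\xi}$. The dot product is bilinear. All estimates
below are uniform for $V$ near $V_*$.

For small $z$ there are unique small $\alpha_z(x)$, $\beta_z(x')$, $\psi(z)$, analytic
in $z$, such that $\alpha_z,\beta_z$ have zero $P$-mean and
\[
V_z(x,x')\triangleq V(x,x')\exp\{z(x,x')-z\cdot V+\alpha_z(x)+\beta_z(x')-\psi(z)\}
\]
has both marginals $P$. This is the implicit function theorem for $2k-1$ equations in
$2k-1$ unknowns. The linearization is injective, because a function
$\alpha(x)+\beta(x')-\psi$ whose two conditional means under $V$ vanish is orthogonal to
itself. For real $z$ we have $\psi(z)=D(V\|V_z)\ge c|z|^2$, by Pinsker's inequality and
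because $z$ is recovered smoothly from the cross-ratios of $V_z/V$. So $\psi(0)=0$,
$\nabla\psi(0)=0$, and $\Psi\triangleq\psi''(0)$ is real and positive definite.

The matrix $V_z(x,x')/\sqrt{P(x)P(x')}$ fixes $\sqrt P$ on both sides. It thus equals
$1\oplus L(z)$, where $L(z)$ acts on the orthogonal complement of $\sqrt P$. By
Perron--Frobenius and continuity, $\|L(z)\|\le\vartheta<1$ for small $z$. The sums of
$\alpha_z$ and $\beta_z$ along a word of type $P$ vanish. Hence, with $g=f\sqrt{P^n}$,
\begin{equation}\label{eqTransform}
\hat\mu(z)=e^{n\psi(z)}\big\langle g,(1\oplus L(z))^{\otimes n}g\big\rangle,\qquad
\|g\|^2\le e^{n\gamma},\qquad|\hat\mu(z)|\le e^{n[{\rm Re}\,\psi(z)+\gamma]}.
\end{equation}
Symmetry of $V$ and uniqueness also give
\begin{equation}\label{eqDagger}
L(z^\dagger)=L(z)^\dagger,\qquad\psi(z^\dagger)=\overline{\psi(z)},
\end{equation}
where $\dagger$ is the conjugate transpose. Fix a cube ${\cal I}=[-t_0,t_0]^\ell$, with
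$t_0\le1$ so small that all this holds, and $\psi''$ is close to $\Psi$, on the polydisc of
radius $3t_0$.

{\em Part (a).} As $n\xi$ is an integer vector,
$(2\pi)^\ell\mu(0)=\int_{[-\pi,\pi]^\ell}\hat\mu(it)\,dt$. The matrix
$V(x,x')e^{it(x,x')}/\sqrt{P(x)P(x')}$ has norm at most $1$. Equality requires that
$e^{it(x,x')}$ factor into a function of $x$ and a function of $x'$, which forces $t=0$.
By compactness, the integral outside ${\cal I}$ is $O(e^{n(\gamma-c)})$.

Inside ${\cal I}$, decompose $g=\sum_Jg_J$ orthogonally, where $J\subseteq\{1,\dots,n\}$
is the set of tensor factors that lie in the complement of $\sqrt P$. Then
$\|g_\emptyset\|=\bar f$, and (\ref{eqTransform}) gives
\begin{equation}\label{eqBlocks}
\int_{\cal I}\hat\mu(it)\,dt=\sum_J\int_{\cal I}e^{n\psi(it)}
\big\langle g_J,L(it)^{\otimes|J|}g_J\big\rangle\,dt .
\end{equation}
For a constant $\kappa>0$, the terms with $|J|>\kappa n$ total
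$O(e^{n\gamma}\vartheta^{\kappa n})$. We claim that, if $\kappa$ is small, every other term
has a nonnegative real part.

Here $L(0)$ is positive definite. Choose positive definite $A_1,\dots,A_\ell$ that form a
real basis of the Hermitian operators and sum to $L(0)$. A fixed positive definite basis
is brought to this form by a congruence, continuously in $V$. Write
$L(z)=\sum_lp_l(z)A_l$. The $p_l$ are analytic, $p_l(0)=1$, and
$p_l(z^\dagger)=\overline{p_l(z)}$. We take $t_0$ small enough that $|p_l-1|\le1/2$ on the
polydisc. Expand the tensor power in (\ref{eqBlocks}). A term with $|J|=j$ becomes a
combination, with the nonnegative coefficients
$\langle g_J,(A_{l_1}\otimes\dots\otimes A_{l_j})g_J\rangle$, of the scalar integrals
\[
\int_{\cal I}e^{n\varphi(it)}dt,\qquad
\varphi=\psi+\frac1n\big(\log p_{l_1}+\dots+\log p_{l_j}\big).
\]
If $j\le\kappa n$, then $|\varphi-\psi|\le\kappa$ on the polydisc. For small $\kappa$,
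Cauchy's estimates and the inverse function theorem show that $\varphi$ has a unique
critical point $z_0$ near $0$, and that $z_0$ and $\varphi(z_0)$ are $O(\kappa)$. By
(\ref{eqDagger}), $\varphi(z^\dagger)=\overline{\varphi(z)}$. So $z_0^\dagger$ is also
critical, $z_0^\dagger=z_0$, and $\varphi(z_0)$ {\em is real}.

Translate the cube by $z_0$. On the lateral faces swept by this translation,
${\rm Re}\,\varphi\le-ct_0^2+O(\kappa)$, so they are exponentially negligible relative to
$e^{n\varphi(z_0)}$. On the translated cube,
${\rm Re}\,\varphi(z_0+it)\le\varphi(z_0)-c|t|^2$. Laplace's method gives, uniformly in
$l_1,\dots,l_j$,
\[
\int_{\cal I}e^{n\varphi(it)}dt=e^{n\varphi(z_0)}\Big(\frac{2\pi}n\Big)^{\ell/2}
\Big[(\det\Psi)^{-1/2}+O(\kappa)+o(1)\Big].
\]
The real part is positive, which proves the claim. Keeping only $J=\emptyset$, we get
\[
\mu(0)\ge cn^{-\ell/2}\bar f^{\,2}-O(e^{n(\gamma-c)}).
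\]
This exceeds $e^{-n\eta}$ when $\gamma_0$ is small and $n$ is large.

{\em Part (b).} We use a consequence of reverse hypercontractivity \cite{MOS}. If
$V\ge\epsilon\,P\times P$ entrywise, with $\epsilon>0$, then
$V^n(A\times A)\ge P^n(A)^{K(\epsilon)}$ for every set $A$, where $K(\epsilon)<\infty$
depends only on $\epsilon$. The set $A=\{f\ge\bar f/2\}$ has $P^n(A)\ge e^{-2n\gamma}$, so
the total mass of $\mu$ is at least $e^{-Kn\gamma}$. By Hoeffding's inequality,
$\mu\{|\xi|>h\}\le2\ell\,e^{2n\gamma-cnh^2}$. There are polynomially many types, so some
$\xi_1$ satisfies
\begin{equation}\label{eqXi}
|\xi_1|\le K_1\sqrt\gamma,\qquad\mu(\xi_1)\ge e^{-K_1n\gamma}.
\end{equation}
Let $\sigma=K_2\gamma$. We choose $K_2$ large, and then $\gamma_0$ small, so that in
particular $\sigma\le1$. Suppose, for a contradiction, that
$\mu\{|\xi|\le2\sigma\}\le e^{-n\sigma}$. By (\ref{eqXi}) we then have $|\xi_1|>\gamma$.
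Consider the entire function
\[
G(u)=\Big(\frac{n\sigma}{2\pi}\Big)^{\ell/2}\int_{\cal I}
e^{n[\sigma z\cdot z/2-z\cdot u]}\,\hat\mu(z)\Big|_{z=it}\,dt .
\]
For real $u$, the same integral over $\mathbb R^\ell$ equals
$\sum_\xi\mu(\xi)e^{-n|\xi-u|^2/(2\sigma)}$. The total mass of $\mu$ is at most $e^{n\gamma}$,
so truncation to ${\cal I}$ changes this by at most $2\ell\,e^{n\gamma-n\sigma t_0^2/2}$.
With $c_1=t_0^2/4$ and large $K_2$, it follows that
\begin{equation}\label{eqGreal}
|G(u)|\le e^{-c_1n\sigma}\ \text{ for real }|u|\le\gamma,\qquad
G(\xi_1)\ge\tfrac12e^{-K_1n\gamma}.
\end{equation}

Now let $u$ be complex with $|u|\le\gamma^{1/3}$. Put $\Psi_\sigma=\Psi+\sigma\,{\rm Id}$, and
translate the cube by $z_0=\Psi_\sigma^{-1}u$. The lateral faces contribute $O(e^{-cn})$. At
$z=z_0+it$,
\[
\psi(z)+\tfrac\sigma2z\cdot z-z\cdot u
=-\tfrac12u\cdot\Psi_\sigma^{-1}u-\tfrac12t\cdot\Psi_\sigma t+O(\gamma+|t|^3).
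\]
Since $t_0$ is small, the quadratic term in $t$ absorbs the cubic one. By
(\ref{eqTransform}) and (\ref{eqGreal}), the function
$\tilde G(u)=G(u)\exp\{\frac n2u\cdot\Psi_\sigma^{-1}u\}$ therefore satisfies
\[
|\tilde G(u)|\le e^{K_3n\gamma}\ \text{ for complex }|u|\le\gamma^{1/3},\qquad
|\tilde G(u)|\le e^{K_3n\gamma-c_1n\sigma}\ \text{ for real }|u|\le\gamma,
\]
where $K_3$ does not depend on $K_2$.

Substitute $u=\frac\gamma2(\zeta+\zeta^{-1})\,\xi_1/|\xi_1|$, with
$1\le|\zeta|\le\gamma^{-2/3}$. The first bound holds on the outer circle, and the second on
the inner circle. The point $\xi_1$ corresponds to a real
$\zeta\le2K_1\gamma^{-1/2}\le(\gamma^{-2/3})^{4/5}$. Hadamard's three-circle theorem gives
\[
\tfrac12e^{-K_1n\gamma}\le\tilde G(\xi_1)\le e^{K_3n\gamma-c_1n\sigma/5}.
\]
This is false for large $n$ once $K_2>5(K_1+K_3+1)/c_1$. So (b) holds with $K_0=2K_2$.
\end{pf}

\begin{lemma}[Cases B and C]\label{lemBC}
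Let $r=\eta$ in case B, and $r=K_0\gamma$ in case C. If $\Delta$ and $\eta$ are smaller than
a positive constant depending only on $(W,Q,R)$, then
\[
-\tfrac1n\log\E\Pe\le\Eex(R,P)+Kr+o(1).
\]
\end{lemma}

\medskip
\begin{pf}
Here $P$ is close to $Q$, and $\gamma\le\Delta+4\eta$ and $r$ are small. Consider a symmetric
joint type $V$ near $V_*$, with marginal $P$, to be specified below. Let
$(X,X',Y)\sim V\times T$. Let $U$ be the law of $Y$ given $X$, and $q$ the law of $Y$. By
Lemma~\ref{lemSingle}(ii) and continuity, $I(X;Y)\ge R+2c_2$ for a constant $c_2>0$. Put
\[
\lambda=e^{n[\E\log W(Y|X)-K_4r]},\qquad\omega=e^{n[H(Y|X,X')-K_4r]}.
\]
By the symmetry of $V$ and the definition of $T$, $\lambda\omega=e^{-n[d(V)+2K_4r]}$. Define
\[
S(\bx)=\big\{\by:\ W^n(\by|\bx)\ge\lambda,\ \ U^n(\by|\bx)\ge e^{n(R+c_2)}q^n(\by)\big\}.
\]
The second condition gives $q^n(B_m)\le Me^{-n(R+c_2)}=e^{-nc_2+o(n)}$.

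Call a pair of words in $\TP$ close if its joint type is $V+\xi$ with $|\xi|\le r$. Choose
$K_4$ large, uniformly for $V$ near $V_*$. Then every close pair satisfies
$V^n(\bx,\bx')\le e^{n[I(V)+K_4r]}P^n(\bx)P^n(\bx')$. Also, by Chebyshev's inequality, with
probability at least $1/2$ an output drawn from $T^n(\cdot|\bx,\bx')$ lies in
$S(\bx)\cap S(\bx')$ and has $T^n(\by|\bx,\bx')\le1/\omega$. So Lemma~\ref{lemError} applies with
\[
w_m(\bx,\bx')=\big|\tfrac12-T^n(B_m|\bx,\bx')\big|^+
\]
on close pairs, and $w_m=0$ elsewhere.

On average over $m<m_0$, the event $\bar f_m\ge a/2$ has probability at least $a/2$. On this
event, Lemma~\ref{lemPairs} applied to $f_m$ gives $\mu\{|\xi|\le r\}\ge e^{-nr}$. (In case B,
$V_*$ is positive definite by (\ref{eqV}).) The mean of $T^n(B_m|\cdot,\cdot)$ under $V^n$
is $q^n(B_m)$. Therefore
\[
\sum_{\bx,\bx'}\nu_m(\bx)\nu_m(\bx')w_m(\bx,\bx')\ge
e^{-n[I(V)+K_4r]}\Big[\tfrac12e^{-nr}-e^{2n\gamma}q^n(B_m)\Big].
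\]
Since $r+2\gamma<c_2$, we obtain $\Omega\ge e^{n[R-I(V)-(K_4+1)r]-o(n)}$.

It remains to specify $V$. The minimizer in (\ref{eqEex}) is close to $V_*$, by uniqueness
and continuity. Mix it with $P\times P$, giving the latter the weight $(K_4+3)r/R$. Round the
off-diagonal entries symmetrically, and adjust the diagonal to keep the marginals. By
convexity, for large $n$,
\[
I(V)\le R-(K_4+2)r,\qquad d(V)+I(V)-R\le\Eex(R,P)+Kr.
\]
Thus $\Omega$ is exponentially large, and (\ref{eqError}) gives the lemma.
\end{pf}

We now combine the lemmas to prove Theorem~\ref{thmMain}.

{\em Part (a).} Pass to a subsequence along which $-\frac1n\log\E\Pe$ tends to its upper limit
$e_0$. Take a limit point of $P_n$, and then a limit point $P$ of these as $\eta\to0$. Now
$\gamma=\Delta-D(P\|Q)\ge0$. In cases A and B, Lemmas~\ref{lemA} and~\ref{lemBC} give
$e_0\le E(R,P)\le E^*(\Delta)$.

In case C we have $e_0\le\Eex(R,P)+K_5\gamma$. With $c,v$ from Lemma~\ref{lemSingle}(iii), put
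$P'=P+(2K_5\gamma/c)v$. The gradient of $D(\cdot\|Q)$ along the simplex vanishes at $Q$. So if
$\Delta_0$ is small, then $D(P'\|Q)\le D(P\|Q)+\gamma=\Delta$, and
\[
e_0+K_5\gamma\le\Eex(R,P)+2K_5\gamma\le\Eex(R,P')\le E^*(\Delta).
\]
This proves (a). In all three cases it also shows that
\begin{equation}\label{eqEquality}
e_0\ge E^*(\Delta)\quad\Longrightarrow\quad P\text{ is a maximizer in (\ref{eqEstar})}.
\end{equation}

{\em Part (b).} Conditioning the i.i.d.\ ensemble on an event of probability $p$ gives an
ensemble of divergence $\log(1/p)$. So (a) implies that, for $\Delta'<\Delta_0$, $E>E^*(\Delta')$
and large $n$,
\begin{equation}\label{eqTail}
Q^{nM}\{\Pe\le e^{-nE}\}\le e^{-\Delta'nM}.
\end{equation}
Given $E>E^*(\Delta)$, continuity of $E^*$ lets us choose such a $\Delta'>\Delta$. The list has
$\binom NM\le(eN/M)^M=e^{(\Delta+o(1))nM}$ subsets of size $M$. By the union bound, with high
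probability none of them has $\Pe\le e^{-nE}$.

The other direction is standard. Take types tending to a $P$ with $D(P\|Q)<\Delta$. With high
probability the list contains $2M$ words of the chosen type, and the first $2M$ are independent
and uniform on the type class. The random-coding bound \cite{CK} and Markov's inequality show that
the first $M$ attain $\Er(R,P)-o(1)$ with high probability.

For $\Eex$, the expected number of other words having the joint type $V$ with a given word is at
most $2M(n+1)^ke^{-nI(V)}$. Delete every word for which some such count exceeds $n(n+1)^{k^2}$
times this bound. The expected fraction deleted is at most $1/n$, so with high probability $M$
words remain. They contain no pair with $I(V)>R+o(1)$, and the union--Bhattacharyya bound gives
them the exponent $\Eex(R,P)-o(1)$. The supremum of $E(R,P)$ over these $P$ is $E^*(\Delta)$.

{\em Part (c).} Suppose that, along a subsequence and with probability bounded away from zero, at
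least $\epsilon M$ words of ${\cal C}^*_n$ have types at distance at least $\epsilon$ from all
maximizers. Put $M'=\lceil\epsilon M/(n+1)^k\rceil$. Deleting words does not increase the right
side of (\ref{eqML}). So, by (b), there is one such type $P_n$ for which the following holds with
probability $e^{-o(n)}$: the list contains $M'$ words of type $P_n$ that form a code with
$\Pe\le e^{-nE^*(\Delta)+o(n)}$.

By the union bound, $M'$ i.i.d.\ words have this property with probability at least
$e^{-o(n)}/\binom N{M'}\ge e^{-(\Delta+o(1))nM'}$. Condition on the property. The resulting ensemble
satisfies the hypothesis of (a), it has $e_0\ge E^*(\Delta)$, and Lemma~\ref{lemType} can only
choose the type $P_n$. This contradicts (\ref{eqEquality}). \hfill$\Box$

\section{Discussion}\label{Discussion}
Within its range, Theorem~\ref{thmMain} justifies the premise of natural type selection for the
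actual error probability. The favorite type solves the same kind of constrained problem as the
Arimoto iterate in \cite{TZ15}, with $E(R,P)$ in place of the conditional Gallager exponent. The
parameter $\rho$ is no longer supplied from outside, since the selection adjusts it to the rate,
also in the expurgated range $\rho>1$. If the favorite type is used to generate the next list, the
exponent cannot decrease. At a nondegenerate optimum, Corollary~\ref{corOpt} shows that no other
selection rule with a small excess rate can raise it further.

The theorem also describes how rare good codes are. Under its hypotheses, (\ref{eqTail}) and the
union bound applied to part (b) give
\begin{align*}
Q^{nM}\{\Pe\le e^{-nE}\}&\le e^{-\Delta nM}&&\text{if }E>E^*(\Delta),\\
Q^{nM}\{\Pe\le e^{-nE}\}&\ge e^{-(\Delta+o(1))nM}&&\text{if }E<E^*(\Delta).
\end{align*}
For the i.i.d.\ ensemble, these bounds control the coefficient of $nM$ in the kind of upper tail
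studied in \cite{Tamir}. At a nondegenerate optimum the coefficient jumps. It is zero for
$E<E(R,Q)$, and it is at least a fixed positive number for every $E>E(R,Q)$.

The restriction on $\Delta$ cannot be dropped, even in case B. For uniform $Q$ and
$R+\Delta>\log k$, the list contains every word with high probability, so the favorite code is an
optimal code. Katsman, Tsfasman and Vl\u{a}du\c{t} \cite{KTV} showed that algebraic-geometric codes
exceed the expurgated bound on certain $k$-ary symmetric channels with $k\ge49$. (See
\cite{DalaiPolyanskiy} for examples with a positive zero-error capacity.) On those symmetric
channels, selection thus has at least two regimes: one in which only the type matters, and a later
one in which the structure of the code matters too.

We have not located the boundary between these regimes, and our threshold is explicit only in
case A. The exceptional distributions also remain open. Finally, the favorite code is defined
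through knowledge of the channel and an exhaustive search. It is a benchmark for selection
mechanisms, and does not itself provide an on-line scheme.

\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lemSingle}}
Let $(X,X')\sim V$, and let $(X,Y)$ and $(X',Y)$ both have the law $P\times U$. Then
\begin{equation}\label{eqId1}
D(U\|W|P)+I(X';Y|X)=\E\log\frac{\Pr(Y|X,X')}{\sqrt{W(Y|X)W(Y|X')}}\ge d(V),
\end{equation}
with equality when $Y$ is drawn from $T$. Adding $I(V)$ gives
\begin{equation}\label{eqId2}
D(U\|W|P)+I(P,U)+I(X;X'|Y)\ge d(V)+I(V).
\end{equation}
The case of equality, for the triple $V_1\times T$, shows that
\begin{equation}\label{eqId3}
\min_U\{D(U\|W|P)+I(P,U)\}\le d(V_1)+I(V_1).
\end{equation}
If $U$ attains this minimum and $X-Y-X'$ is a Markov chain, then (\ref{eqId2}), (\ref{eqId3}) and
the uniqueness of $V_1$ force $V=V_1$.

(i) The feasible set in (\ref{eqDeltaA}) is compact. If the minimum is zero, then $P=Q$ and
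$I(X;X'|Y)=0$. Hence $R\le I(V_1)=\Rx(Q)$.

(ii) Let $U$ be the law of $Y$ given $X$ under $V_*\times T$. Let $V'$ be the law of the two inputs
in the Markov triple built on $Q\times U$. Use (\ref{eqId2}) with $I(V')\le I(Q,U)$, then the
optimality of $V_*$, and then equality in (\ref{eqId1}):
\[
D(U\|W|Q)+\rho I(Q,U)\ge d(V')+\rho I(V')\ge d(V_*)+\rho R=D(U\|W|Q)+I(X';Y|X)+\rho R .
\]
It remains to see that $I(X';Y|X)>0$ under $V_*\times T$. Otherwise
$T(\cdot|x,x')=T(\cdot|x,x)=W(\cdot|x)$ for all $x,x'$, and the symmetry of $T$ makes all rows of
$W$ equal.

(iii) For $\rho\ge1$ and feasible $V$ we have $I(V)-R\ge\rho(I(V)-R)$. So for any function $b$,
nonnegativity of the divergence gives
\begin{equation}\label{eqDual}
\Eex(R,P)\ge\Phi_{\rho,b}(P)\triangleq\rho\Big[2\sum_xP(x)b(x)
-\log\sum_{x,x'}P(x)P(x')e^{b(x)+b(x')}Z(x,x')^{1/\rho}-R\Big].
\end{equation}
If $(\rho,b)$ are the parameters of $P$, then equality holds, and the gradient of $\Phi_{\rho,b}$ at
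$P$ along the simplex is $2\rho b$. By (\ref{eqV}) the parameters are continuous functions of the
minimizer, hence of $P$. In case C the function $b$ of $Q$ is not constant, as is seen by summing
(\ref{eqV}) over $x'$. Choose $v$ with zero sum and $b\cdot v>0$. Now apply (\ref{eqDual}) at
$P+hv$, with the parameters of $P$.

(iv) Let $Q$ be a nondegenerate optimum with $R\le\Rx(Q)$. A minimizer $U$ in (\ref{eqId3}) has
$I(Q,U)\ge I(V_1)\ge R$, by data processing. So $\Er(R,Q)\le d(V_1)+I(V_1)-R\le\Eex(R,Q)$. With the
parameters of $Q$, (\ref{eqDual}) then gives
$\Phi_{\rho,b}(P)\le\Phi_{\rho,b}(Q)-c|P-Q|^2$ near $Q$. Hence $b$ is constant, and the matrix
$A=[Z(x,x')^{1/\rho}]$ maps $Q$ to a constant vector. For $v\ne0$ with zero sum it follows that
$v\cdot AQ=0$, and the quadratic decrease gives $v\cdot Av>0$. Since $Q\cdot AQ>0$, the matrix $A$
is positive definite.

Finally, for $k=2$ the matrix $A$ is always positive definite. For $k\ge3$, an exceptional $Q$ is
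mapped to a constant vector by $[Z(x,x')^s]$ for some $s>0$. The determinant of this matrix is
analytic in $s$, and it tends to $1$ as $s\to\infty$ because the rows of $W$ are distinct. So it has
countably many zeros. Each zero confines $Q$ to a proper affine subspace of the simplex, and the
other values of $s$ confine it to countably many smooth curves. The union has measure zero.
\hfill$\Box$

\begin{thebibliography}{99}
\bibitem{Gallager65} R.~G. Gallager, ``A simple derivation of the coding theorem and some applications,'' {\em IEEE Trans. Inf. Theory}, vol.~11, 1965.
\bibitem{ZamirRose} R.~Zamir and K.~Rose, ``Natural type selection in adaptive lossy compression,'' {\em IEEE Trans. Inf. Theory}, vol.~47, 2001.
\bibitem{TZ15} S.~Tridenski and R.~Zamir, ``Stochastic interpretation for the Arimoto algorithm,'' in {\em Proc. IEEE Inf. Theory Workshop}, 2015; arXiv, Dec. 2014.
\bibitem{Arimoto76} S.~Arimoto, ``Computation of random coding exponent functions,'' {\em IEEE Trans. Inf. Theory}, vol.~22, 1976.
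\bibitem{TZ20} S.~Tridenski and R.~Zamir, ``Channel input adaptation via natural type selection,'' {\em IEEE Trans. Inf. Theory}, vol.~66, 2020; arXiv:1811.01354.
\bibitem{SGB} C.~E. Shannon, R.~G. Gallager, and E.~R. Berlekamp, ``Lower bounds to error probability for coding on discrete memoryless channels, I and II,'' {\em Inf. Control}, vol.~10, 1967.
\bibitem{BargMcGregor} A.~Barg and A.~McGregor, ``Distance distribution of binary codes and the error probability of decoding,'' {\em IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{Gallager73} R.~G. Gallager, ``The random coding bound is tight for the average code,'' {\em IEEE Trans. Inf. Theory}, vol.~19, 1973.
\bibitem{BargForney} A.~Barg and G.~D. Forney, ``Random codes: Minimum distances and error exponents,'' {\em IEEE Trans. Inf. Theory}, vol.~48, 2002.
\bibitem{Merhav18} N.~Merhav, ``Error exponents of typical random codes,'' {\em IEEE Trans. Inf. Theory}, vol.~64, 2018.
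\bibitem{RGV} A.~Somekh-Baruch, J.~Scarlett, and A.~Guill\'en i F\`abregas, ``Generalized random Gilbert--Varshamov codes,'' {\em IEEE Trans. Inf. Theory}, vol.~65, 2019.
\bibitem{Tamir} R.~Tamir, N.~Merhav, N.~Weinberger, and A.~Guill\'en i F\`abregas, ``Large deviations behavior of the logarithmic error probability of random codes,'' {\em IEEE Trans. Inf. Theory}, vol.~66, 2020; arXiv:1912.09657.
\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, {\em Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge Univ. Press, 2011.
\bibitem{Jelinek} F.~Jelinek, ``Evaluation of expurgated bound exponents,'' {\em IEEE Trans. Inf. Theory}, vol.~14, 1968.
\bibitem{Ahlswede} R.~Ahlswede, ``An elementary proof of the strong converse theorem for the multiple-access channel,'' {\em J. Combin. Inform. System Sci.}, vol.~7, 1982.
\bibitem{BGK} M.~Berta, L.~Gavalakis, and I.~Kontoyiannis, ``A third information-theoretic approach to finite de Finetti theorems,'' in {\em Proc. IEEE Int. Symp. Inf. Theory}, 2024.
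\bibitem{BTW} J.~Balogh, A.~Treglown, and A.~Z. Wagner, ``Applications of graph containers in the Boolean lattice,'' {\em Random Structures Algorithms}, vol.~49, 2016; arXiv:1602.05870.
\bibitem{FranklRodl} P.~Frankl and V.~R\"odl, ``Forbidden intersections,'' {\em Trans. Amer. Math. Soc.}, vol.~300, 1987.
\bibitem{KeevashLong} P.~Keevash and E.~Long, ``Forbidden vector-valued intersections,'' {\em Proc. London Math. Soc.}, vol.~121, 2020.
\bibitem{MRRW} R.~J. McEliece, E.~R. Rodemich, H.~Rumsey, and L.~R. Welch, ``New upper bounds on the rate of a code via the Delsarte--MacWilliams inequalities,'' {\em IEEE Trans. Inf. Theory}, vol.~23, 1977.
\bibitem{MOS} E.~Mossel, K.~Oleszkiewicz, and A.~Sen, ``On reverse hypercontractivity,'' {\em Geom. Funct. Anal.}, vol.~23, 2013.
\bibitem{KTV} G.~L. Katsman, M.~A. Tsfasman, and S.~G. Vl\u{a}du\c{t}, ``Spectra of linear codes and error probability of decoding,'' in {\em Coding Theory and Algebraic Geometry}, Lecture Notes in Math., vol.~1518. Springer, 1992.
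\bibitem{DalaiPolyanskiy} M.~Dalai and Y.~Polyanskiy, ``Bounds on the reliability function of typewriter channels,'' {\em IEEE Trans. Inf. Theory}, vol.~64, 2018; arXiv:1702.07703.
\end{thebibliography}

\end{document}
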